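# Identifiable Objectives for Approximate Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner that sees features, actions and rewards, but not states, can find the weights that minimize the mean-squared value error. It cannot, even with unlimited data, find those that minimize the mean-squared Bellman error. This article answers the same question for arbitrary measures of error. An objective may be any continuous function of the error vector that is smallest only at zero and grows without bound, and it may depend in any way on the transition probabilities and the policies. For finite Markov decision processes satisfying a mixing condition, we characterize the objectives whose rankings of value functions are determined by the data. On ergodic Markov chains they are the increasing transformations of the mean-squared value error plus a function of the mean error. Off-policy, the states may be reweighted using the history of actions and action probabilities, and the mean becomes a conditional mean given that history. Nothing else is possible. For convex objectives, the same conclusion follows from asking only that a best weight be learnable for a single linear feature.

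**Keywords:** Reinforcement learning, Value function approximation, Identifiability, Bellman error, Off-policy, Least squares

## 1. Issues in the choice of an objective

When the true value function cannot be represented, one must decide which approximation is best. The manuscript *Gradient-descent Algorithms for Approximate Policy Evaluation by Dynamic Programming and Temporal-difference Learning* (henceforth GDA) proposes a test for any such decision: two Markov decision processes (MDPs) that generate the same data should have the same best approximation. The mean-squared value error (VE) passes this test, although its numerical value cannot be learned. The mean-squared Bellman error (BE) fails it (see also Sutton & Barto 2018, Section 11.6).

These are two objectives among very many. One could take absolute, Huber or maximum errors, use multi-step Bellman errors, penalize errors that change quickly along trajectories, or weight states by any formula involving the dynamics. We ask which of all these objectives pass the test.

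The first issue is what should count as an objective. We allow any reasonable function of the error $e=v_\pi-v$, or equivalently of the Bellman error vector $(I-\gamma P_\pi)e$. It need not be quadratic, convex, smooth, or an average over states. No relation is assumed between its definitions on different MDPs. Like the VE and BE, it scores a value function without reference to the features. Objectives that do refer to them, such as the projected Bellman error (PBE), are treated separately.

A second issue is how much to ask of the data. In general we ask that the data determine which of two value functions is better. For convex objectives we ask only for what GDA asks, a minimizing weight under linear function approximation.

A third issue is off-policy learning. As in GDA, both policies may depend on the hidden state, and the learner is told their action probabilities. These probabilities carry information about the state, and the answer has to account for it.

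Figure 1 shows where some familiar objectives fall. Our main result, Theorem 1, is that every objective with identifiable rankings is a weighted VE, up to one explicitly described extra term. The square, the sum over states, and the possible weightings are all consequences of identifiability. Theorem 2 is the version for linear approximation, and Theorem 3 covers quantities that depend on the features.

| | VE | VE with a focus | $L_p$ value error, $p\ne2$ | Any norm of the $\lambda$-Bellman error, $\lambda<1$ | PBE |
|---|---|---|---|---|---|
| Defined without the features | ✓ | ✓ | ✓ | ✓ | ✖ |
| Minimized only at $v_\pi$ | ✓ | ✓ | ✓ | ✓ | ✖ |
| Minimizer identifiable | ✓ | ✓ | ✖ | ✖ | ✓ |

Figure 1: Some objectives for policy evaluation. In the fourth column $\gamma>0$, and the norm may depend on the dynamics only through the stationary distribution.

## 2. Markov decision processes with hidden state

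A *system* $M$ consists of finite state and action sets, transition probabilities $p(s'|s,a)$, a behavior policy $\mu$, and a target policy $\pi$. We assume that $\mu(s,a)>0$ whenever $\pi(s,a)>0$. We also assume that the chain under $\mu$ is irreducible, with stationary distribution $d_\mu$. All processes are run under $\mu$ in their stationary regime.

A *problem* is a system together with features $\phi(s)$ and rewards. Given $S_t$ and $A_t$, the pair $(R_{t+1},S_{t+1})$ has a fixed, finitely supported distribution. The discount rate $\gamma\in[0,1)$ is fixed throughout, and $v_\pi$ is the value function of $\pi$. We write $\rho_t\doteq\pi(S_t,A_t)/\mu(S_t,A_t)$.

Whatever the features and rewards, at time $t$ the learner sees the *record*
$$Y_t\doteq\big(A_{t-1},\ \mu(S_t,\cdot),\ \pi(S_t,\cdot)\big).$$
The *record law* is the law of the process $(Y_t)$. The *data distribution* is the law of the process $(\phi(S_t),Y_t,R_{t+1})$. A Markov chain is a system with one action, and its records are constant.

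### 2.1 Mixing

We require every system to satisfy the following condition.

**(F)** For some $k$, given any values of $Y_1,\dots,Y_k$, the possible values of the pair $(S_0,S_k)$ form a product set.

Let $T_y(s,s')\doteq\Pr\{S_1=s',Y_1=y\mid S_0=s\}$, and let $T_{\mathbf y}\doteq T_{y_1}\cdots T_{y_k}$ for a word $\mathbf y$ of records. Condition (F) says that each $T_{\mathbf y}$ is positive on a rectangle of entries and zero elsewhere. This is Kaijser's (1975) subrectangularity, required here of all words of length $k$. It survives multiplication by nonnegative matrices, so it then holds for all longer words.

For a Markov chain, (F) is just aperiodicity. It holds with $k=1$, for any policies, when all transition probabilities are positive. It also holds in the seven-state version of Baird's (1995) counterexample.

A *history* is a sequence $\mathbf h=(\dots,y_{-1},y_0)$ all of whose finite segments have positive probability. A positive matrix strictly contracts Hilbert's projective metric (Birkhoff 1957). Applied to successive blocks of length $k$, this shows that the nonzero rows of a long product $T_{\mathbf y}$ become proportional, uniformly in $\mathbf y$. Hence each history has a state distribution $d_{\mathbf h}$ such that
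$$\Pr\{S_0=\cdot\mid S_{-n}=s,\ Y_{1-n}=y_{1-n},\dots,Y_0=y_0\}\longrightarrow d_{\mathbf h}\qquad(n\to\infty), \tag{1}$$
uniformly over $\mathbf h$ and the possible $s$.

### 2.2 Focus and profile

A *focus* is a probability measure $\nu$ on histories. It weights the states by
$$d_\nu\doteq\int d_{\mathbf h}\,\nu(d\mathbf h).$$
The stationary law of the history gives $d_\nu=d_\mu$. Reweighting that law by a positive integrable function $\mathcal I_t$ of the history gives $d_\nu(s)\propto\mathbb E[\mathcal I_t1\{S_t=s\}]$. Weights of this kind are used in GDA to control the focus of approximation. The followon trace of Sutton, Mahmood and White (2016) is another example.

The *profile* $m_x$ of a function $x$ on states is the collection of conditional means
$$m_x(\mathbf y)\doteq\mathbb E[x(S_0)\mid (Y_{1-n},\dots,Y_0)=\mathbf y],$$
over all finite words $\mathbf y$ of positive probability. For a Markov chain it is the single number $d_\mu^\top x$. By (1),
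$$d_\nu^\top x=\lim_{n\to\infty}\sum_{|\mathbf y|=n}\nu(\mathbf y)\,m_x(\mathbf y), \tag{2}$$
where $\nu(\mathbf y)$ is the mass of the histories ending in $\mathbf y$.

## 3. Objectives and identifiability

An *objective* assigns to each system $M$ a continuous function $J_M:\mathbb R^{\mathcal S}\to\mathbb R$ such that $J_M(e)>J_M(0)$ for $e\ne0$, and $J_M(e)\to\infty$ as $e\to\infty$. The score of a value function $v$ is $J_M(v_\pi-v)$.

The objective has *identifiable rankings* if, for all real functions $f$ and $g$ of the feature vector, the truth of
$$J_M(v_\pi-f\circ\phi)\le J_M(v_\pi-g\circ\phi)$$
is the same in any two problems with the same data distribution.

A variation on an example in GDA shows what can go wrong. Let $\gamma=0$, let all states look alike, and let the rewards be independent, equal to $0$ with probability $2/3$ and to $3$ otherwise. If the state carries no information about the coming reward, then the best constant is $1$ under every objective. If the state determines the coming reward, then the best constant is $1$ for squared error, $0$ for absolute error, and $3/2$ for maximum error. The two MDPs differ only in when the reward is decided. Our proof uses this freedom systematically.

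**Theorem 1 (Objectives with identifiable rankings)** *An objective has identifiable rankings if and only if, for each record law, there are a focus $\nu$ and a real function $\psi$ on profiles such that, on every system $M$ with that record law, $J_M$ is a strictly increasing function of*
$$\sum_s d_\nu(s)\,e(s)^2+\psi(m_e). \tag{3}$$

The increasing function may vary from system to system, but $\nu$ and $\psi$ depend only on the record law. When the records reveal the state, the profile determines $e$ and the second term is unconstrained in form. When they reveal nothing, that term sees only the mean error.

**Proof of sufficiency** Let $B$ be any bounded function of the features and records up to time $0$. Importance sampling gives
$$\mathbb E[B\,v_\pi(S_0)]=\sum_{j\ge0}\gamma^j\,\mathbb E[B\,\rho_0\cdots\rho_jR_{j+1}], \tag{4}$$
and the right side is determined by the data distribution. Thus, for $v=f\circ\phi$, the data determine the profiles of $v_\pi-v$ and of $v^2-2vv_\pi$. By (2), they determine (3) at $e=v_\pi-v$ up to the term $\sum_sd_\nu(s)v_\pi(s)^2$, which does not depend on $f$. ■

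## 4. Derivation of the value error

We now prove necessity. Fix a record law, and consider only systems that have it. We first put the objective on an additive scale. We then compute the cost of noise on that scale, and finally show that what remains depends only on the profile.

### 4.1 Refinements, windows and signals

A *refinement* $M'$ of $M$ decides part of the next transition in advance. On arrival at $S_t$, a finitely valued variable $O_t$ is drawn from a distribution $q(\cdot|S_t)$. The policies ignore $O_t$. The next state is drawn from $p'(\cdot|S_t,O_t,A_t)$, where
$$\sum_oq(o|s)\,p'(s'|s,o,a)=p(s'|s,a).$$
The states of $M'$ are the pairs $(s,o)$ with $q(o|s)>0$. Refinements can be composed. They can also be made in stages, by first revealing any function of $(s,o)$.

A *noise* over $M$ is a function $\xi(s,o)$ on a refinement with $\sum_oq(o|s)\xi(s,o)=0$ for all $s$. It is *exogenous* if $p'$ does not depend on $o$. A *coin* $\epsilon$ is an exogenous fair sign, drawn independently at every step. A fresh coin may be adjoined before or after any other refinement.

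For $k\ge1$ and $0\le j\le k$, the *window system* $M_{k,j}$ has as its states the possible values of
$$(S_{t-k},\dots,S_{t-j};\ Y_{t-k+1},\dots,Y_t).$$
Its policies are read from $Y_t$. Given the states up to time $t-j$ and the records up to time $t$, the law of $S_{t-j+1},\dots,S_t$ depends only on the window, and $A_t$ is conditionally independent of those states. So the window is a Markov state. For the same reason, $M_{k,j-1}$ is a refinement of $M_{k,j}$, with $O_t=S_{t-j+1}$.

Both constructions preserve irreducibility and the record law. They also preserve (F), because along a long word of records, (F) for $M$ allows any possible beginning of a path to be joined to any possible end.

A *signal* $X$ is a real function $x$ on the states of a system. Its *law* is the joint law of the processes $x(S_t)$ and $Y_t$. It remains a signal, with the same law, on any refinement and on $M_{k,0}$. To *spread* $X$ to $\pm K$, where $K>\max|x|$, is to add the exogenous noise that makes the sum equal to $\pm K$. This noise has conditional variance $K^2-x(s)^2$.

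For signals on one system, write $X\preceq X'$ if $J_M(x)\le J_M(x')$, and define $\prec$ and $\sim$ accordingly.

**Lemma 1 (Two invariances)** *If rankings are identifiable, then:*

**(I1)** *Whether $X\preceq X'$ depends only on the joint law of the two signals and the records.*

**(I2)** *If $X,X'$ are signals on $M$ and $\xi$ is a noise over $M$, then $X\preceq X'$ if and only if $X+\xi\preceq X'+\xi$.*

**Proof** Use the features $(x,x')$ and the value functions $-x$ and $-x'$. Zero rewards give (I1). For (I2), take $R_{t+1}=\xi(S_t,O_t)$. This defines a problem on $M$, in which $O_t$ is part of the randomness of the transition and $v_\pi=0$. It also defines a problem on $M'$, in which $v_\pi=\xi$. The two problems generate the same data. ■

The rest of this section uses only (I1) and (I2).

### 4.2 An additive scale

**Lemma 2 (Additivity)** *There is a nonnegative function $W$ of the law of a signal, with $W(0)=0$ and $W(\epsilon)=1$, such that $X\preceq X'$ if and only if $W(X)\le W(X')$. Moreover,*
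$$W(X+\xi)=W(X)+W(\xi) \tag{5}$$
*whenever $X$ is a signal on $M$ and $\xi$ is a noise over $M$.*

**Proof** Adjoin a fresh coin $\epsilon$. By the intermediate value theorem, $X\sim\sigma\epsilon$ for some $\sigma\ge0$. By (I1), this relation depends only on the law of $X$. In particular, two signals on one system that have the same law are tied.

Let $\eta$ be a noise over a system containing the coin $\epsilon$, and let $\epsilon'$ be a fresh coin. Apply (I2) to $0\preceq\eta$ with the noise $\sigma\epsilon'$, and to $\sigma\epsilon'\sim\sigma\epsilon$ with the noise $\eta$. This gives
$$\sigma\epsilon\ \sim\ \sigma\epsilon'\ \preceq\ \sigma\epsilon'+\eta\ \sim\ \sigma\epsilon+\eta, \tag{6}$$
and the inequality is strict if $\eta\ne0$. For $\tau>\sigma$, spreading $\sigma\epsilon$ to $\pm\tau$ produces a signal with the law of $\tau\epsilon$. Hence $\sigma\epsilon\prec\tau\epsilon$.

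The number $\sigma$ with $X\sim\sigma\epsilon$ is therefore unique. Call it $U(X)$. Then $X\preceq X'$ if and only if $U(X)\le U(X')$. For independent coins, define $\sigma*\tau\doteq U(\sigma\epsilon+\tau\epsilon')$. Two applications of (I2) give
$$X+\xi\ \sim\ U(X)\epsilon+\xi\ \sim\ U(X)\epsilon+U(\xi)\epsilon',$$
so $U(X+\xi)=U(X)*U(\xi)$.

The operation $*$ on $[0,\infty)$ is strictly increasing in each argument, by (I2). It is associative, since both bracketings compute $U$ of a sum of three scaled coins. It is continuous, since it can be computed on one fixed system with three coins, where $J$ is continuous and $\sigma\mapsto J(\sigma\epsilon)$ has a continuous inverse.

By Aczél's theorem, for every continuous, associative, cancellative operation on a real interval there is a continuous, strictly monotone $\kappa$ with $\kappa(\sigma*\tau)=\kappa(\sigma)+\kappa(\tau)$ (Aczél 1966; Craigen & Páles 1989). Here $\kappa(0)=0$, because $0*0=0$. Scale $\kappa$ so that $\kappa(1)=1$, and put $W\doteq\kappa\circ U$. ■

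### 4.3 The cost of noise

Let $1_s$ be the indicator of state $s$. Using a fresh coin, define
$$w_M(s)\doteq W(1_s\,\epsilon).$$

**Lemma 3 (Noise costs its variance)** *The vector $w_M$ is a probability distribution. For every refinement $M'$ and every noise $\xi$ on it,*
$$w_{M'}(s,o)=w_M(s)\,q(o|s),\qquad W(\xi)=\sum_{s,o}w_{M'}(s,o)\,\xi(s,o)^2. \tag{7}$$

**Proof**

*Step 1: splitting.* Suppose the pairs $(s,o)$ are partitioned into sets $B_1,\dots,B_r$ such that each $\xi1_{B_i}$ is a noise. Then
$$W(\xi)=\sum_iW(\xi1_{B_i}). \tag{8}$$
To see this, first reveal $o$ if $(s,o)\in B_1$, and otherwise reveal only that $(s,o)\notin B_1$. On the intermediate system, $\xi1_{B_1}$ is a signal, and the rest of $\xi$ is a noise over it. Apply (5) and induct.

*Step 2: exogenous noise.* The law of an exogenous noise is determined by its distribution $\beta_s$ in each state $s$. By (8), its cost is $\sum_sV_s(\beta_s)$, where $V_s(\beta)$ is the cost of drawing from $\beta$ in state $s$ and using zero elsewhere.

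Fix $s$ and write $V=V_s$. Extend $V$ to all finitely supported distributions by centering them. We claim that if $\beta_i$ has mean $a_i$, then
$$V\Big(\sum_ip_i\beta_i\Big)=V\Big(\sum_ip_i\delta_{a_i}\Big)+\sum_ip_iV(\beta_i), \tag{9}$$
where $\delta_a$ is the point mass at $a$.

Reveal the index $i$ first, and use (5) and (8). This gives (9) with $p_iV(\beta_i)$ replaced by $V(p_i\bar\beta_i+(1-p_i)\delta_0)$, where $\bar\beta_i$ is $\beta_i$ centered. Apply that identity to the mixture $p\bar\beta+p'\bar\beta+(1-p-p')\delta_0$. It shows that $p\mapsto V(p\bar\beta+(1-p)\delta_0)$ is additive on $[0,1]$. A nonnegative additive function is linear, which proves (9).

Now let $h=1/n$, and consider the mean-zero distributions on $\{-Nh,\dots,Nh\}$, with $N\ge n$. They form a polytope of dimension $2N-1$, on which $V$ is affine by (9). Take a fully supported distribution, and move mass $p$ from an interior grid point equally to its two neighbors. By (9), this raises $V$ by $p\,V(\frac12\delta_{-h}+\frac12\delta_h)$. It raises the variance by $ph^2$.

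These $2N-1$ moves are linearly independent, and both functions vanish at $\delta_0$. So $V$ is a constant multiple of the variance on the polytope. Evaluating at the fair distribution on $\pm1$ shows that the constant is $w_M(s)$.

For a general mean-zero $\beta$, round each atom randomly and without bias to the adjacent points of $h\mathbb Z$. Each rounding error can be spread to $\pm h$, so by (9) its cost is at most $w_M(s)h^2$. Rounding therefore changes $V$ by at most $w_M(s)h^2$, and the variance by at most $h^2$. Letting $h\to0$, we obtain
$$W(\xi)=\sum_sw_M(s)\,\mathbb E[\xi^2\mid S_t=s]\qquad\text{for exogenous }\xi. \tag{10}$$
Taking $\xi=\epsilon$ gives $\sum_sw_M(s)=1$.

*Step 3: the weights of a refinement.* Applying (10) over $M'$ to $1_s\epsilon$ gives $\sum_ow_{M'}(s,o)=w_M(s)$. Let $u$ be any noise on this refinement that vanishes outside state $s$. Revealing the coin before $o$, we get from (5) that
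$$W\big((1_s+u)\epsilon\big)=W(1_s\epsilon)+W(u\epsilon).$$
All three signals are exogenous noises over $M'$. Expanding them by (10) gives $\sum_ow_{M'}(s,o)u(s,o)=0$. This holds whenever $u(s,\cdot)$ is orthogonal to $q(\cdot|s)$, so $w_{M'}(s,\cdot)$ is proportional to $q(\cdot|s)$. This proves the first part of (7).

*Step 4: arbitrary noise.* First let $Z$ be a noise with values $\pm1$. It need not have the law of a coin, because it may be correlated with later records. Take a fresh coin and let $B=\{Z=\epsilon\}$. Then
$$Z+\epsilon=2Z1_B=2\epsilon1_B,\qquad Z-\epsilon=2Z1_{B^c},\qquad -Z+\epsilon=2\epsilon1_{B^c}.$$
For every $h>0$, equations (8), (5) and (10) now give
$$W(2hZ)=2W(hZ)+2h^2,\qquad 4h^2=W(2h\epsilon)=W(hZ)+W(-hZ)+2h^2.$$
Put $\Delta(h)\doteq W(hZ)-h^2$. The first equation says that $\Delta(2h)=2\Delta(h)$. The second, with $W\ge0$, gives $|\Delta(h)|\le h^2$. Hence $|\Delta(h)|=2^n|\Delta(2^{-n}h)|\le2^{-n}h^2$ for every $n$, and so $W(hZ)=h^2$.

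Finally, spread an arbitrary noise $\xi$ to $\pm K$. The result is $KZ$ for a noise $Z$ of the kind just treated. By (5) and (10),
$$K^2=W(\xi)+\sum_{s,o}w_{M'}(s,o)\big(K^2-\xi(s,o)^2\big),$$
which is the second part of (7). ■

### 4.4 The weights come from a focus

**Lemma 4 (Form of the weights)** *There is a focus $\nu$ such that $w_M=d_\nu$ for every $M$.*

**Proof** By (10), the weight of a set $E$ of states is $W(1_E\epsilon)$, which depends only on the law of $1_E$. On a window system, let $\nu(\mathbf y)$ be the weight of the event that the most recent records form the word $\mathbf y$. These numbers do not depend on $M$, and they are consistent as words are lengthened. They therefore define a probability measure $\nu$ on histories.

Apply (7) along the refinements from $M_{k,k}$ to $M_{k,0}$, and sum out everything but the current state. This gives
$$w_M=\sum_{s,\,|\mathbf y|=k}w_{M_{k,k}}(s,\mathbf y)\,\Pr\{S_0=\cdot\mid S_{-k}=s,\ \mathbf y\}.$$
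Since $\sum_sw_{M_{k,k}}(s,\mathbf y)=\nu(\mathbf y)$, the right side tends to $d_\nu$ as $k\to\infty$, by (1). ■

### 4.5 What noise leaves unchanged

The last lemma makes no continuity assumption. It connects any two signals with the same profile by finitely many exact steps.

**Lemma 5 (The profile is the only invariant)** *Let $\Psi$ be a function of the law of a signal, with values in any set. Suppose $\Psi(X+\xi)=\Psi(X)$ whenever $\xi$ is a noise over the system of $X$. Then $\Psi(X)$ depends only on the profile of $X$.*

**Proof** Let $X$ be a signal on $M$, and let $k$ be as in (F). Write $\mathbf Y_t\doteq(Y_{t-k+1},\dots,Y_t)$, and define
$$\bar X_t\doteq\mathbb E[x(S_t)\mid S_{t-k},\mathbf Y_t],\qquad L_t\doteq\frac{\Pr\{S_t\mid\mathbf Y_t\}}{\Pr\{S_t\mid S_{t-k},\mathbf Y_t\}}.$$
By (F), the two conditional distributions in $L_t$ have the same support. Hence $\mathbb E[L_t\mid S_{t-k},\mathbf Y_t]=1$.

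Adjoin a coin. Let $N_t$ indicate that $\epsilon_t=1$ and $\epsilon_{t-1}=\dots=\epsilon_{t-k+1}=-1$. Times with $N_t=1$ are at least $k$ apart. Put
$$Z_t\doteq2^kN_t\,L_t\,\bar X_t.$$

Form the window systems of $M$ with its coin. Both $X$ and $Z$ are signals on $M_{k,0}$, and both have conditional mean $\bar X$ given the state of $M_{k,k}$. Successive conditional means along $M_{k,k},\dots,M_{k,0}$ differ by noises. So, if $\hat Z$ is $Z$ spread to $\pm K$, then
$$\Psi(X)=\Psi(\bar X)=\Psi(Z)=\Psi(\hat Z).$$

Since $\hat Z$ takes two values, its law is determined by the moments
$$\mathbb E\big[\hat Z_{t_1}\cdots\hat Z_{t_r}\,1\{Y_1=y_1,\dots,Y_n=y_n\}\big],\qquad k\le t_1<\dots<t_r\le n.$$
These equal the corresponding moments of $Z$. They vanish if the word is impossible or if two of the times are less than $k$ apart.

Otherwise the factors $2^kN_{t_i}$ have mean one and are independent of each other and of the remaining factors. The moment is then obtained from $d_\mu^\top T_{y_1}\cdots T_{y_n}\mathbf 1$ by modifying $r$ disjoint blocks. In each block $T=T_{y_{t_i-k+1}}\cdots T_{y_{t_i}}$, a positive entry $T(s,s')$ is multiplied by
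$$\bar X\,L=\frac{(Tx)(s)}{(T\mathbf 1)(s)}\cdot\frac{(d_\mu^\top T)(s')/(d_\mu^\top T\mathbf 1)}{T(s,s')/(T\mathbf 1)(s)}.$$
The block thus becomes the matrix
$$\frac{(Tx)(d_\mu^\top T)}{d_\mu^\top T\mathbf 1},$$
which has rank at most one. The formula is also correct outside the rectangle on which $T$ is positive, since it gives zero there.

The moment therefore factors into numbers of the form $d_\mu^\top T_{\mathbf u}x=\Pr\{\mathbf u\}\,m_x(\mathbf u)$, numbers of the form $d_\mu^\top T_{\mathbf u}\mathbf 1=\Pr\{\mathbf u\}$, and reciprocals of the latter. So the law of $\hat Z$ is determined by $k$, $K$, the record law, and $m_x$.

Given two signals with the same profile, possibly on different systems, choose $k$ and then $K$ large enough for both. They lead to the same law of $\hat Z$, and hence have the same value of $\Psi$. ■

**Proof of necessity in Theorem 1** Let $Q(X)\doteq\sum_sw_M(s)x(s)^2$. By (10), $Q(X)=W(X\epsilon)$, so $Q$ depends only on the law of $X$. By (7), $Q(X+\xi)=Q(X)+W(\xi)$. Together with (5), this shows that $\Psi\doteq W-Q$ is unchanged by adding noise. Lemmas 4 and 5 now give
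$$W(e)=\sum_sd_\nu(s)e(s)^2+\psi(m_e).$$
By Lemma 2, $J_M$ is a strictly increasing function of $W$. ■

## 5. Linear function approximation

A learner that only has to find good weights might seem to need much less than a full ranking. Consider a single feature, with $v_\theta=\theta\phi$. Say that an objective has *identifiable linear minimizers* if any two such problems with the same data distribution have at least one minimizing weight in common. Without this property, no algorithm can converge to the set of minimizers on every problem.

In this section we consider only systems with at least two states. This class is closed under the constructions of Section 4.1.

**Theorem 2 (Convex objectives)** *Suppose each $J_M$ is convex. Then the objective has identifiable linear minimizers if and only if it has the form in Theorem 1.*

The link between minimizers and rankings is geometric.

**Lemma 6 (Line minima determine level sets)** *Let $F$ and $G$ be finite convex functions on $\mathbb R^n$, $n\ge2$, that have a common minimizer on every line. If $F$ is minimized at $0$ and nowhere else, then $F(x)\le F(x')$ implies $G(x)\le G(x')$.*

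**Proof** We may assume $x'\ne0$ and restrict to a plane containing $0$, $x$ and $x'$. Let $\mathcal K\doteq\{F\le F(x')\}$. This is a compact convex set with $x'$ on its boundary. Let $n_\omega$ be the unit vector at angle $\omega$, let $b(\omega)\doteq\max_{z\in\mathcal K}n_\omega^\top z$, and let $\ell_\omega$ be the corresponding supporting line.

The minimizers of $F$ on $\ell_\omega$ lie in $\mathcal K$. So $u(\omega)\doteq\min_{\ell_\omega}G$ is attained at some $z_\omega\in\mathcal K\cap\ell_\omega$. Project $z_\omega$ onto $\ell_{\omega'}$. Since $G$ is Lipschitz on bounded sets, there is a constant $C$ with
$$u(\omega')\le u(\omega)+C\big(b(\omega')-n_{\omega'}^\top z_\omega\big).$$
The bracket is nonnegative, vanishes at $\omega'=\omega$, and is uniformly Lipschitz in $\omega'$. It is $o(|\omega'-\omega|)$ wherever $b$ is differentiable. Thus $u$ is Lipschitz with derivative zero almost everywhere, and so is a constant $c$.

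The closed convex hull of the points $z_\omega$ has the same support function as $\mathcal K$, so it equals $\mathcal K$. Hence $G\le c$ on $\mathcal K$. Since $x'$ lies on a supporting line, $G(x)\le c\le G(x')$. ■

**Proof of Theorem 2** Sufficiency follows from Theorem 1. For necessity we verify (I1) and (I2). The rewards $R_{t+1}=z(S_t)-\gamma z(S_{t+1})$ give $v_\pi=z$, so every line $\{z-\theta\phi\}$ is the set of errors of a problem with one feature.

First compare $J$ on $M$ with $J$ on $M$ plus a coin, both as functions on $\mathbb R^{\mathcal S}$. They have a common minimizer on every line, and both are minimized only at zero. By Lemma 6, applied in both directions, they give the same ranking. We may therefore assume below that each system contains an unused coin $\epsilon$.

For (I1), suppose $(X,X')$ has the same joint law with the records on two systems. The spans of $X,X',\epsilon,\mathbf 1$ on the two systems can be identified, since linear relations among signals are properties of their joint law. This common space has dimension at least two. Lemma 6, in both directions, gives (I1).

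For (I2), put $F(x)=J_M(x)$ and $G(x)=J_{M'}(x+\xi)$. The rewards $z(S_t)-\gamma z(S_{t+1})+\xi(S_t,O_t)$ give the same data on $M$ and $M'$, with values $z$ and $z+\xi$. Lemma 6 gives the forward half of (I2):
$$X\preceq X'\ \Longrightarrow\ X+\xi\preceq X'+\xi. \tag{11}$$
In particular, $0$ minimizes $G$. The lemma gives the reverse half as well, provided $G$ has no other minimizer.

Suppose it had one. By (11), $G$ would be minimal on a neighborhood of zero, so $\xi+\sigma\epsilon\sim\xi$ for some $\sigma>0$. Let $\Sigma_n$ be a sum of $n$ fresh coins. By (11), (I1) and induction, $\xi+\sigma\Sigma_n\sim\xi$. Applying (11) to $0\preceq\xi$ then gives $\sigma\Sigma_n\preceq\xi$.

For odd $n$, the sign of $\Sigma_n$ is a coin, and $\Sigma_n$ equals $\mathbb E|\Sigma_n|$ times that coin plus a noise. The weak inequality in (6) uses only (I1) and (11). Hence $\sigma\,\mathbb E|\Sigma_n|\,\epsilon\preceq\xi$ for all odd $n$. By (I1), these comparisons can all be made on one system. But $\mathbb E|\Sigma_n|\to\infty$ and the objective grows without bound, a contradiction.

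Thus (I1) and (I2) hold, and Section 4 applies. ■

## 6. Consequences

Call an objective *identifiable* if it has identifiable rankings, or if it is convex and has identifiable linear minimizers. As in Section 5, systems have at least two states.

### 6.1 Markov chains

**Corollary 1 (A single solution)** *On ergodic Markov chains, an identifiable objective is a strictly increasing function of $\operatorname{Var}_{d_\mu}(e)+\chi(d_\mu^\top e)$, with one function $\chi$ for all chains. For any approximator with an additive bias weight, linear or not, its minimizers are exactly those of the VE.*

**Proof** There is only one history, so $d_\nu=d_\mu$ and the profile is the mean. Put $\chi(m)=m^2+\psi(m)$. Considering constant errors shows that $\chi$ is minimized only at zero. With a bias weight, the minimizers are therefore the approximations with zero mean error and least error variance. These are the minimizers of the VE. ■

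In particular, errors with the same mean and variance must be tied. On a chain with four equally likely states, this applies to $(1,1,-1,-1)$ and $(\sqrt2,0,0,-\sqrt2)$. So the $L_p$ value error, $1\le p\le\infty$, is identifiable only for $p=2$.

**Corollary 2 (No other measure of the Bellman error helps)** *Let $\gamma>0$ and $0\le\lambda<1$, and let $\bar\delta^\lambda\doteq(I-\gamma\lambda P_\pi)^{-1}(I-\gamma P_\pi)e$ be the $\lambda$-Bellman error. No objective of the form $\Lambda(d_\mu,\bar\delta^\lambda)$ is identifiable.*

**Proof** Consider the symmetric two-state chains, with second eigenvalue $z\in(-1,1)$. They share the same $d_\mu$, which we suppress. Put $u=(1,-1)$ and $g(z)=(1-\gamma z)/(1-\gamma\lambda z)$. By Corollary 1 there is a $t>0$, independent of $z$, such that $tu$ is tied with $\mathbf 1$. Thus $\Lambda(g(z)tu)=\Lambda(g(1)\mathbf 1)$ for all $z$. The chain with $z=0$ shows that $\Lambda(t'u)$ is strictly increasing in $t'>0$. So $g$ would be constant, which it is not. ■

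### 6.2 Focusing

**Corollary 3 (The learnable weightings)** *Assign to each system a positive probability vector $d_M$. The objective $\sum_sd_M(s)e(s)^2$ is identifiable if and only if $d_M=d_\nu$ for a focus $\nu$ that depends only on the record law.*

**Proof** Sufficiency is Theorem 1 with $\psi=0$. Conversely, adjoin a coin to $M$. The signals $1_s\epsilon$ and $\sqrt{d_\nu(s)}\,\epsilon$ have zero profile and the same value of (3), so they are tied. The enlarged system therefore gives total weight $d_\nu(s)$ to the two copies of $s$. Then $1_s$ is tied with the constant $\sqrt{d_\nu(s)}$ on that system, and by (I1) also on $M$. This says that $d_M(s)=d_\nu(s)$. ■

By (2), each such weighting is a limit of those obtained with the weights $\mathcal I_t=\nu(\mathbf Y_t)/\Pr\{\mathbf Y_t\}$, for longer and longer words $\mathbf Y_t$ of recent records. History-dependent weights of the kind used in GDA thus reach, in the limit, every learnable weighting defined from the dynamics and policies.

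### 6.3 Objectives that depend on the features

The PBE lies outside Theorem 1 because it is defined using the features. Lemma 5 also describes this case. Regard the features as part of the system, append $\phi(S_t)$ to the record, and require (F) for the enlarged record. A *target* is any quantity $\Theta_M(v_\pi)$ determined by the system and the true values. It could be a weight vector, or an entire objective as a function of $\theta$.

**Theorem 3 (Identifiable targets)** *A target is determined by the data distribution if and only if it is a function of the enlarged record law and the profile of $v_\pi$.*

**Proof** Sufficiency follows from (4). For necessity, the rewards $x(S_t)-\gamma x(S_{t+1})$ show that $\Theta_M(x)$ depends only on the law of the signal $X$. Adding $\xi(S_t,O_t)$ to these rewards shows that $\Theta_M(x)=\Theta_{M'}(x+\xi)$. Lemma 5, whose proof is unchanged for the enlarged record, completes the argument. ■

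By (4), rewards can therefore enter an identifiable target only through expectations $\mathbb E[\rho_tR_{t+1}z_t]$, where $z_t$ is computed from past features, actions and action probabilities. These are the expectations estimated by temporal-difference methods with eligibility traces. The vector $b=\mathbb E[\rho_tR_{t+1}\phi(S_t)]$ in the PBE is the simplest example.

## 7. Earlier approaches to identifiability and to least squares

The question, and the use of a state that knows the next reward, come from GDA. Later work has treated particular objectives. Patterson, White and White (2022) obtain an identifiable Bellman error by a projection onto functions of what the agent observes, and study the choice of state weighting. Eberhard, Vernade and Muehlebach (2026) show that value and Bellman risks defined through observed quantities are learnable. Both approaches make the objective depend on the observations. Theorem 1 shows that some such departure from our definition is unavoidable. Amortila, Jiang and Szepesvári (2023) use indistinguishable problems to bound approximation factors for the $L_2$ and $L_\infty$ value errors when only separate transitions are observed. We know of no earlier classification of the identifiable objectives.

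Squared error has other axiomatic derivations. Savage (1971) and Banerjee, Guo and Wang (2005) characterize the losses whose expectation is minimized by the mean, so they begin with an average of a pointwise loss. Csiszár (1991) derives least squares from axioms that include locality. Closest in spirit are the theorems of Čencov (1982) and Campbell (1986) on metrics that are invariant under the splitting of outcomes. Campbell's theorem has an extra term analogous to our $\psi$. Those results begin with quadratic forms and involve no dynamics.

Rankings that are unchanged by adding independent noise are studied by Mu, Pomatto, Strack and Tamuz (2024), and form a larger family. Our noise may depend on the state, which is what makes the splitting identity (8) available. The construction in Lemma 5 adapts two older devices: regeneration of Markov chains (Athreya & Ney 1978) and markers (Keane & Smorodinsky 1977).

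## 8. Discussions

The failure of the Bellman error to be identifiable is shared by every objective outside the family (3). The data cannot show when a random event was decided. An objective that is indifferent to this must charge for noise additively, and that forces it to charge the variance. What remains to be chosen is a focus and a penalty on the part of the error that the records predict.

This bears on the choice between the BE and the PBE. On ergodic chains with a bias weight, every learnable objective in our sense selects the Monte Carlo solution. A learnable bootstrapping objective must therefore use something besides the dynamics and the error vector, as the PBE does when it uses the features.

Our results have three limits. They concern exact minimization. Theorems 1 and 2 assume that the objective sees $v$ and $v_\pi$ only through their difference, which excludes losses such as the cross-entropy. Finally, although (F) covers all ergodic chains and all MDPs with positive transition probabilities, it excludes some ergodic MDPs, including those that never forget their initial state once the actions are given. We have not characterized the identifiable objectives on those systems.

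## References

Aczél, J. (1966). *Lectures on Functional Equations and Their Applications*. Academic Press.

Amortila, P., Jiang, N., Szepesvári, Cs. (2023). The optimal approximation factors in misspecified off-policy value function estimation. In *Proceedings of the 40th International Conference on Machine Learning*. arXiv:2307.13332.

Athreya, K. B., Ney, P. (1978). A new approach to the limit theory of recurrent Markov chains. *Transactions of the American Mathematical Society 245*:493–501.

Baird, L. C. (1995). Residual algorithms: Reinforcement learning with function approximation. In *Proceedings of the 12th International Conference on Machine Learning*, pp. 30–37.

Banerjee, A., Guo, X., Wang, H. (2005). On the optimality of conditional expectation as a Bregman predictor. *IEEE Transactions on Information Theory 51*:2664–2669.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society 85*:219–227.

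Campbell, L. L. (1986). An extended Čencov characterization of the information metric. *Proceedings of the American Mathematical Society 98*:135–141.

Čencov, N. N. (1982). *Statistical Decision Rules and Optimal Inference*. American Mathematical Society.

Craigen, R., Páles, Z. (1989). The associativity equation revisited. *Aequationes Mathematicae 37*:306–312.

Csiszár, I. (1991). Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. *Annals of Statistics 19*:2032–2066.

Eberhard, O., Vernade, C., Muehlebach, M. (2026). Commit to the bit: Reactive reinforcement learning done right. arXiv:2605.28276.

GDA. *Gradient-descent Algorithms for Approximate Policy Evaluation by Dynamic Programming and Temporal-difference Learning*. Undated manuscript.

Kaijser, T. (1975). A limit theorem for partially observed Markov chains. *Annals of Probability 3*:677–696.

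Keane, M., Smorodinsky, M. (1977). A class of finitary codes. *Israel Journal of Mathematics 26*:352–371.

Mu, X., Pomatto, L., Strack, P., Tamuz, O. (2024). Monotone additive statistics. *Econometrica 92*(4).

Patterson, A., White, A., White, M. (2022). A generalized projected Bellman error for off-policy value estimation in reinforcement learning. *Journal of Machine Learning Research 23*. arXiv:2104.13844.

Savage, L. J. (1971). Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association 66*:783–801.

Sutton, R. S., Barto, A. G. (2018). *Reinforcement Learning: An Introduction*, second edition. MIT Press.

Sutton, R. S., Mahmood, A. R., White, M. (2016). An emphatic approach to the problem of off-policy temporal-difference learning. *Journal of Machine Learning Research 17*. arXiv:1503.04269.
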